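\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\section}{\centering\large\bfseries}{\S\arabic{section}}{1em}{}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\Large\bf Arbitrarily small volatility ambiguity and nonclassical\\ solutions of HJB equations in high dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} For every $\varepsilon>0$ we construct, in a sufficiently high dimension, equations $F(D^2w)=0$ with ellipticity ratio at most $1+\varepsilon$ that have viscosity solutions which are not twice differentiable. The Hessian can be bounded or unbounded. Hence the Cordes--Nirenberg regularity theorem has no dimension-free form. We then apply this to optimal control with G-Brownian motion. For any $0<\underline\sigma<\bar\sigma$ we give a high-dimensional problem, with Lipschitz data and a diffusion matrix arbitrarily close to the identity, whose value function is not twice differentiable. Its set of covariances is a face of the interval $[\underline\sigma^2I,\bar\sigma^2I]$.

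\medskip
\noindent{\bf MR(2020) Subject Classification} 93E20; 35J60; 35B65; 60G65

\section{Introduction}

A controller who does not know the volatility of her system is playing a game against nature. When the possible volatilities are close to each other, one expects the game to behave like a classical control problem. This paper asks whether it inherits the smoothness of the classical value function.

First, let us recall where the question comes from. Fei and Fei \cite{FF} studied control problems driven by Peng's G-Brownian motion \cite{P}, with covariance between $\underline\sigma^2I$ and $\bar\sigma^2I$. In their Theorem 3.7 they derived the Hamilton--Jacobi--Bellman (HJB) equation of a conservative controller under the hypothesis that the value function is $C^{1,2}$. Hu, Ji and Yang \cite{HJY} and Hu and Ji \cite{HJ} developed the theory of viscosity solutions for such problems. Without ambiguity the equation is concave, and for nondegenerate noise and Lipschitz data the value function is $C^{1,2}$ before the terminal time by the Evans--Krylov theory \cite{E,K,W}. With ambiguity the equation is of Isaacs type.

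Second, there is a positive result for such equations. In each fixed dimension $n$, viscosity solutions of $F(D^2w)=0$ are $C^{2,\alpha}$ when the ellipticity ratio of $F$ is below a threshold $1+\varepsilon_n$, with no convexity assumption. This goes back to the estimates of Cordes \cite{Co} and Nirenberg \cite{N}; see Bhattacharya and Warren \cite{BW} and Wu and Niu \cite{WN}. Kim and Lee \cite{KL} give quantitative H\"older exponents for ratios close to one. Since a market may contain very many assets, one would like a threshold that does not depend on $n$.

Third, nonclassical solutions are known when the ratio is unrestricted. They were found by Nadirashvili and Vl\u adu\c t \cite{NV} in dimension twelve, by Nadirashvili, Tkachev and Vl\u adu\c t \cite{NTV} in dimension five, and by S.~Kim \cite{Ki} in dimension four. Chu \cite{C1,C2} obtained infinite families from Jordan algebras of rank $r\ge3$, with ellipticity ratio at most $1+(r+3)(n+3)$. We know of no earlier example with a ratio close to one.

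Next, we describe our results. We construct nonclassical solutions with ellipticity ratio arbitrarily close to one, in a dimension that depends on the ratio (Theorem \ref{main} and Corollary \ref{pde}). So the best threshold $\varepsilon_n$ tends to zero. From this we obtain a control problem in which all covariances available to the controller and to nature are arbitrarily close to one multiple of the identity, and the value function is still not twice differentiable (Theorem \ref{control}). The covariance set there is a face of the interval used in \cite{FF}. A variant uses the whole interval, but its noise is degenerate in some auxiliary variables.

In short, for covariance sets contained in $[\underline\sigma^2I,\bar\sigma^2I]$, no dimension-free bound $\bar\sigma/\underline\sigma\le1+\varepsilon$ can replace the smoothness hypothesis of \cite{FF}, even for nondegenerate noise. Section 2 collects definitions and lemmas. Section 3 constructs the singular function, and Section 4 proves that it solves an equation of the required kind. Section 5 gives the control problem, and Section 6 contains closing remarks.

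\section{Preliminaries}

Let $\mathbb S(n)$ be the space of symmetric $n\times n$ matrices. We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, and $\|A\|$, $\|A\|_2$, $\|A\|_1$ for the operator, Hilbert--Schmidt and trace norms. If $R$ has rank at most $k$, then $s_i(A+R)\ge s_{i+k}(A)$. If $-Y\le X\le Y$, then $\|X\|_1\le\tr Y$.

\begin{definition}
A function $F:\mathbb S(n)\to\R$ has ellipticity ratio at most $1+\varepsilon$ if, for some $\lambda>0$,
\[
\lambda\tr R\le F(A+R)-F(A)\le(1+\varepsilon)\lambda\tr R\qquad\text{for all }A\text{ and all }R\ge0 .
\]
\end{definition}

\begin{problem}\label{prob}
Let $\Sigma\subset\mathbb S(d)$ be a compact convex set of positive definite matrices. Put $G(A)=\frac12\max_{\Lambda\in\Sigma}\tr(A\Lambda)$, and let $B$ be the corresponding G-Brownian motion under the sublinear expectation $\hat{\mathbb E}$. The state and the value function are
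\[
dX_s=g(s,X_s,u_s)\,dB_s,\quad X_t=X,\qquad
V(t,X)=\inf_u\hat{\mathbb E}\Big[\int_t^T\Phi_1(s,X_s)\,ds+\Phi_2(X_T)\Big].
\]
Controls belong to Peng's space $M_G^2(t,T)$, depend on the increments of $B$ after time $t$, and take values in a compact subset $\mathbf U$ of a Euclidean space.
\end{problem}

The next lemma is a special case of the results of \cite{HJ}; see \cite{CIL} for the comparison principle.

\begin{lemma}\label{hj}
If $g,\Phi_1,\Phi_2$ are bounded and Lipschitz in all variables, then $V$ is the unique bounded continuous viscosity solution of
\begin{equation}\label{hjb}
V_t+\inf_{u\in\mathbf U}G(g^\top D^2V\,g)+\Phi_1=0,\qquad V(T,\cdot)=\Phi_2 .
\end{equation}
\end{lemma}

We also use a standard fact.

\begin{lemma}\label{remove}
Suppose that a $C^1$ function solves a degenerate elliptic or parabolic equation, with a continuous operator, classically off the hyperplane $\{x_1=0\}$. Then it is a viscosity solution.
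\end{lemma}

\begin{proof}
Call the function $V$, and let $V-\varphi$ have a strict local maximum. As $s\downarrow0$, this point is a limit of local maximum points of $V-\varphi+s|x_1|$. These are off the hyperplane, because $V-\varphi$ is differentiable. Use the equation there and pass to the limit. Minima are treated in the same way.
\end{proof}

Now we introduce the form of our solutions. Let $Q_1,\dots,Q_\ell\in\mathbb S(n)$, $\ell\ge2$, be a Clifford system as in \cite{FKM}, so that $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$. One exists whenever $2^\ell$ divides $n$. For a unit vector $e\in\R^\ell$, the matrix $Q_e=\sum e_iQ_i$ has eigenvalues $\pm1$, each of multiplicity $n/2$. Given $J>0$, put for $x\ne0$
\[
\rho=\tfrac12|x|^2,\quad t=-J\log\rho,\quad\hat x=x/|x|,\quad\theta_i=\hat x^\top Q_i\hat x,\quad\eta_i=(Q_i-\theta_iI)\hat x .
\]
Until Section 5, $t$ denotes this scale variable. We have $|\theta|\le1$, and the Clifford relations give
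\begin{equation}\label{cliff}
\eta_i\cdot\hat x=0,\qquad\eta_i\cdot\eta_j=\hat x^\top Q_i\eta_j=\delta_{ij}-\theta_i\theta_j,\qquad\eta_i^\top(Q_k+\theta_kI)\eta_j=0 .
\end{equation}
We consider functions $w(x)=\rho\,h(t,\theta)$ with $h$ smooth. The examples of \cite{Ki} are also of this form, with $\theta$ the Hopf map of $\R^4$. Differentiation gives
\begin{gather}
D^2w=(h-\theta\cdot h_\theta-Jh_t)I+\sum_ih_{\theta_i}Q_i+Z,\qquad Z=Z^0+Z^1,\label{hess}\\
Z^0=2\sum_{i,j}h_{\theta_i\theta_j}\eta_i\eta_j^\top,\qquad
Z^1=-2J\sum_ih_{t\theta_i}(\eta_i\hat x^\top+\hat x\eta_i^\top)+2(J^2h_{tt}-Jh_t)\hat x\hat x^\top.\notag
\end{gather}
With $N=n/2$ and $J_1=J(1+1/N)$, the trace of \eqref{hess} yields
\begin{equation}\label{lap}
\frac{\Delta w}n=h-\theta\cdot h_\theta-J_1h_t+\frac1N\tr\big((I-\theta\theta^\top)h_{\theta\theta}\big)+\frac{J^2}Nh_{tt}.
\end{equation}
A tilde will mark quantities that belong to a second point $\tilde x\ne0$, and
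\[
\delta=n^{-1}\|D^2w(x)-D^2w(\tilde x)\|_1 .
\]

\begin{lemma}\label{read}
If $n\ge8(\ell+1)$, then
\[
|h_\theta-\tilde h_\theta|\le4\delta,\qquad\|Z-\tilde Z\|_1\le5n\delta,\qquad|\theta-\tilde\theta|\sum_{i\ge5}s_i(\tilde Z^0)\le10n\delta .
\]
\end{lemma}

\begin{proof}
The difference of the Hessians is $aI+\sum(h_{\theta_i}-\tilde h_{\theta_i})Q_i$ plus $Z-\tilde Z$, for some $a\in\R$. The first matrix has norm $|a|+|h_\theta-\tilde h_\theta|$, attained by at least $n/2$ singular values. The second has rank at most $n/4$. So this norm is at most $4\delta$, which gives the first two bounds.

Let $E$ be the span of the $\eta_i$, and let $e$ be a unit vector parallel to $\theta-\tilde\theta$. For unit vectors $u\in E$ and $\tilde u\in\tilde E$, \eqref{cliff} gives
\[
|\theta-\tilde\theta|=|u^\top Q_eu-\tilde u^\top Q_e\tilde u|\le\|uu^\top-\tilde u\tilde u^\top\|_1=2\sin\angle(u,\tilde u).
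\]
Multiplying $Z^0-\tilde Z^0$ by the projection onto $E^\perp$, we get $s_i(Z^0-\tilde Z^0)\ge\frac12|\theta-\tilde\theta|s_i(\tilde Z^0)$. Since $Z^1-\tilde Z^1$ has rank at most four, the third bound follows from the second.
\end{proof}

\section{Construction of the singular function}

The idea is as follows. At each scale, the main components of $h_\theta$ range over a curved box. As $x\to0$, the corners of this box retreat along its edges. For a straight box this would make the oscillation of the Hessian decay. We bend the edges slightly, by means of a convex--concave function $f$, and choose $f$ so that the retreating corners return to their starting points.

Fix $\kappa>0$ below a small absolute constant, and an odd integer $M\ge200\kappa^{-4}$. Let $m=2M$, and let $\sigma=\diag(\sigma_j)$, where $\sigma_j=1$ for $j\le M$ and $\sigma_j=-1$ for $j>M$. For $A\in\mathbb S(m)$ put $A^\sigma=\frac12(\sigma A+A\sigma)$. The dimension $n$ is chosen last and is large. We use three kinds of constants, which may change from line to line:
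\begin{itemize}
\item $C_0$ and $c_0$ are absolute;
\item $C$, $c$ and the constants in $O(\cdot)$ may depend on $\kappa$, $M$ and the choices in Lemmas \ref{game} and \ref{loop}, but not on $n$;
\item $\Pi$ stands for a quantity of the form $Cn^C$.
\end{itemize}

The function $f$ comes from a cyclic matrix game. The choice was suggested by the summation operator and by the link between martingale transforms and differences of convex functions in \cite{KKV}.

\begin{lemma}\label{game}
There is a smooth $f:\R^m\to\R$, even in each coordinate, such that for $|p|\le20$
\begin{equation}\label{fb}
|f|+|\nabla f|+|D^2f\,p|\le C_0\kappa,\qquad(D^2f)^\sigma\ge\kappa I .
\end{equation}
Moreover, there is a periodic sequence $p^k\in M^{-1/2}[1,2]^m$, $k\in\mathbb Z$, with
\begin{equation}\label{steps}
\log p_j^{k+1}-\log p_j^k<\kappa\,|f(p^{k+1})-f(p^k)|\qquad\text{for all }j,k .
\end{equation}
\end{lemma}

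\begin{proof}
For $i,j\in\mathbb Z/M\mathbb Z$, let $\vartheta_{ij}=-\vartheta_{ji}=\frac14$ if $j-i\in\{1,\dots,(M-1)/2\}$, and let $\vartheta_{ii}=0$. For $u,u'\in\R^M$, let $f_0(u,u')$ be the value, in mixed strategies, of the game with payoff $\vartheta_{ij}+|u_i|-|u_j'|$, where $i$ maximizes. By the minimax theorem, $f_0$ is convex in $u$ and concave in $u'$. It is $1$-Lipschitz in each for the maximum norm.

Define $u^s$ by $u^s_{s+k}=2-k/M$ for $0\le k<M$. Then $f_0(u^s,u^s)=0$ by antisymmetry. At $(u^s,u^{s+1})$, the strategy $s$ earns $\vartheta_{s,s+k}+(k-1)/M$ against $s+k$, for $1\le k\le M$. This is at least $\frac14-\frac1{2M}$, so $f_0(u^s,u^{s+1})\ge\frac15$.

Let $f_1$ be the convolution of $f_0$ with a radial mollifier of radius $0.01$. Let $f_2(U)=\int f_1(\lambda U)\varphi(\lambda)\,d\lambda$, where $\varphi$ is a fixed smooth probability density supported in $[0.99,1.01]$. Then $|\nabla f_2|\le C_0$, and $|f_2-f_0|\le0.06$ on $[1,2]^m$. Integration by parts gives
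\[
|D^2f_2(U)U|=\Big|\int\lambda^2\varphi(\lambda)\frac d{d\lambda}\big[(\nabla f_1)(\lambda U)\big]d\lambda\Big|\le C_0 .
\]
Therefore $f(p)=\kappa M^{-1/2}f_2(M^{1/2}p)+\frac\kappa2p^\top\sigma p$ satisfies \eqref{fb}.

Take $p^{2s}=M^{-1/2}(u^s,u^s)$ and $p^{2s+1}=M^{-1/2}(u^s,u^{s+1})$. The quadratic term of $f$ vanishes at these points. So the right side of \eqref{steps} is at least $0.08\kappa^2M^{-1/2}>1/M$, while the left side is at most $1/M$.
\end{proof}

A dot will denote differentiation in $t$.

\begin{lemma}\label{loop}
There are $T_0\ge8\pi$ and smooth $T_0$-periodic functions $b:\R\to[-\kappa,\kappa]$ and $p_*:\R\to(0,\infty)^m$, with $1\le|p_*|\le3$, such that $S_*=t+\log|p_*|$ and $A=e^{-S_*}p_*$ satisfy
\[
\dot S_*=b\,\frac d{dt}f(p_*),\qquad\dot A_j<0\quad(1\le j\le m).
\]
\end{lemma}

\begin{proof}
For $|b|\le\kappa$, the map $\Psi_b(p)=e^{-bf(p)}p$ is within $C_0\kappa^2$ of the identity in $C^1$ on $\{|p|\le20\}$. So it is a diffeomorphism onto a set containing the ball of radius $10$. Let $b_k=\pm\kappa$ have the sign of $f(p^{k+1})-f(p^k)$. By \eqref{steps}, $\Psi_{b_k}(p^{k+1})<\Psi_{b_k}(p^k)$ in each coordinate.

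On a short interval around $t=k$, put $p_*(t)=e^{k-t}p^k$, and let $b$ pass smoothly from $b_{k-1}$ to $b_k$. Between this interval and the next, keep $b=b_k$. Continue $p_*$ smoothly there, so that each coordinate of $\Psi_{b_k}(p_*)$ has negative derivative. Making these choices periodically, we get $1\le|p_*|\le3$ and
\[
\frac d{dt}\log p_{*j}<b\,\frac d{dt}f(p_*)\qquad\text{for all }j,t .
\]
Let $S_*$ be a primitive of the right side, and $A=e^{-S_*}p_*$. Finally, take $-\log|A|$ as the new parameter $t$, and let $T_0$ be a large multiple of the new period.
\end{proof}

For $|z|\le2e^{-t}$, define $p(z,t)$, with $|p|\le7$, and $S(z,t)$ by
\begin{equation}\label{label}
z=e^{-S}p,\qquad S=S_*(t)+b(t)\big(f(p)-f(p_*(t))\big).
\end{equation}
Then $-1\le S-t\le2$. We call the points $z=(\pm A_1(t),\dots,\pm A_m(t))$ the \emph{corners}. At fixed $p$, the $t$-derivative of $S$ is $\dot b\,(f(p)-f(p_*))$. Since $f$ is even in each coordinate, it follows that
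\begin{equation}\label{rest}
p_t(z,t)=0\quad\text{and}\quad S_t(z,t)=0\qquad\text{at the corners.}
\end{equation}

Next we need a boundary layer for the faces of the box. Put $r=n^{-9/20}$. For $|a|\le\frac1{10}$ and $a-r\le\xi\le2$, define
\begin{gather*}
y(\xi,a)=\frac N{1+\xi}\int_0^1(1-u)^{N(1-a)/2}\Big(1+\frac{1-\xi}{1+\xi}u\Big)^{N(1+a)/2}du,\\
Y=\int_a^\xi y(\xi',a)\,d\xi',\qquad W=\xi-a+\frac{(1-\xi^2)y}N .
\end{gather*}

\begin{lemma}\label{profile}
For large $n$ the following hold.

\noindent{\rm(i)} $W_\xi=(\xi-a)y$.

\noindent{\rm(ii)} $y\ge c$, and derivatives of $y$ in $(\xi,a)$ of any fixed order $k$ are $O(n^{3k/5}y)$.

\noindent{\rm(iii)} $y\le Cn$ for $\xi\ge a$, and $|Y|\le Cry$ for $\xi\le a$. Also $|Y(a-r,a)|\ge\exp(cn^{1/10})$.

\noindent In particular,
\begin{equation}\label{yY}
|Y|\le Cny,\qquad y\le Cn+Cn^{3/5}|Y| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi(\xi)=(1-\xi)^{N(1-a)/2}(1+\xi)^{N(1+a)/2}$. For $\xi<1$, a substitution gives $(1-\xi^2)y\psi=N\int_\xi^1\psi$. Since $\psi'/\psi=N(a-\xi)/(1-\xi^2)$, this implies (i) for $\xi<1$. It extends to $\xi\le2$ by analyticity.

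Write the integrand as $e^{\varphi(u)}$. Then $\varphi(0)=0$ and $\varphi'(0)=N(a-\xi)/(1+\xi)$. Also $\varphi''\le-cN$ on $[0,1)$ and $\varphi''\ge-CN$ on $[0,\frac12]$. Hence the integral is at least $c/N$, and $\varphi\le-cn^{1/5}$ for $u\ge n^{-2/5}$. A derivative of order $k$ multiplies the integrand by $O((1+N|\log(1-u)|)^k)$. This proves (ii).

For $\xi\ge a$ we have $\varphi\le0$, so $y\le Cn$. For $\xi\le a$, (i) shows that $(1-\xi^2)y$ decreases, so $|Y|\le Cry$. For $\xi\le a-r/2$, the values of $u$ comparable to a small multiple of $r$ give $y\ge\exp(cNr^2)$. This proves (iii). The second bound in \eqref{yY} comes from integrating $|y_\xi|\le Cn^{3/5}y$.
\end{proof}

Now set
\[
J=n^{-\log n},\qquad\nu=n^{-1/10},\qquad\omega_k=\frac{2\pi}{T_0}\lceil n^{k/10}\rceil\quad(0\le k\le40).
\]
Note that $J^s\Pi\to0$ for every fixed $s>0$. Define
\[
v=1+n^2J-e^{2t}|z|^2,\qquad
\gamma_k=e^{i\omega_kt}\Big(1+n^2J-\frac{i\omega_k}{2+i\omega_k}e^{2t}|z|^2\Big),
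\]
so that
\begin{equation}\label{clock}
\partial_t\gamma_k=i\omega_ke^{i\omega_kt}v .
\end{equation}
Fix $\iota\in\{0,1\}$. Identifying $\mathbb C$ with $\R^2$, put $\ell=m+85$ and
\[
P(z,t)=(p,\ \nu e^{i\omega_0S},\ \nu\gamma_0,\dots,\nu\gamma_{40},\ \iota\nu S)\in\R^\ell,\qquad L(z,t,\theta)=\theta\cdot P-f(p).
\]
The small components of $P$ will allow us to recover $z$ and $t$ from the Hessian. At the corner $z=A(t)$ define
\[
\lambda_j(t)=|P_{z_j}|,\qquad a_j(t)=\sigma_j\,\partial_{z_j}[f(p)]/\lambda_j,\qquad\mu_j(t)=-J_1\dot A_j>0 .
\]
Then $|a_j|\le C_0\kappa\le\frac1{10}$. The phases $e^{i\omega_kt}$ cancel in $P_z^\top P_z$. So this matrix and the functions $\lambda_j,a_j,\mu_j/J$ have derivatives of each order bounded independently of $n$.

Let $\bar A_j=A_j+\mu_jY(2,a_j)$ and $\cK_t=\prod_j[-\bar A_j,\bar A_j]$. Fix a smooth $\phi:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. For $z\in\cK_t$, define $\xi_j\in[a_j-r,2]$ and $\beta_j$ by
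\begin{equation}\label{beta}
|z_j|=A_j+\mu_jY(\xi_j,a_j),\qquad\beta_j(z_j,t)=\phi(|z_j|/A_j)\,\lambda_j\mu_jW(\xi_j,a_j).
\end{equation}
The first equation has a unique solution by Lemma \ref{profile}(iii).

The substitution $(z,t)\mapsto(e^{-T_0}z,t+T_0)$ maps $\cK_t$ onto $\cK_{t+T_0}$. It preserves $p,v,\gamma_k,\beta_j$ and adds $T_0$ to $S$. \emph{We therefore state all estimates for $|t|\le2T_0$, $z\in\cK_t$ and $|\theta|\le1$.} The difference $\bar A_j-A_j$ is $O(nJ)$, and its derivative is $O(J\Pi)$. Hence $\cK_t$ decreases with $t$. Since $|A|=e^{-t}$, we also have
\begin{equation}\label{v}
cv\le n^2J+\sum_j\big||z_j|-A_j\big|\le Cv,\qquad v\le2 .
\end{equation}
Primes on $\beta_j$ denote derivatives in $z_j$. Put
\[
\varpi_j=\frac1{1+\beta_j''},\qquad\varpi=\sum_j\varpi_j,\qquad\cT=\partial_t+\sum_j\frac{\dot A_j}{A_j}z_j\partial_{z_j}.
\]

\begin{lemma}\label{layer}
{\rm(i)} If $z_j\ge A_j/2$, then, with $y=y(\xi_j,a_j)$,
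\[
\beta_j'=\lambda_j(\xi_j-a_j),\qquad\beta_j''=\frac{\lambda_j}{\mu_jy},\qquad\frac{\beta_j'''}{(\beta_j'')^2}=-\frac{y_\xi}{\lambda_jy}.
\]
{\rm(ii)} If $|z_j|\le A_j/2$, then $|\beta_j'|+|\beta_j''|\le Cr$ and $|\beta_j'''|\le C$.

\noindent{\rm(iii)} $cJ\le\varpi_j\le2$ and $cn^{-2}v\le\varpi\le Cn^{3/5}v$. If $|z_j|\ge A_j$, then $\varpi_j\le CnJ$.

\noindent{\rm(iv)} We have
\[
|\beta_j|\le Crv,\quad|\cT\beta_j|\le Cn^3v,\quad|\cT^2\beta_j|\le\Pi v,\quad|\cT\beta_j'|\le Cn^3,\quad|\cT\beta_j''|\le Cn^3/\varpi_j .
\]
\end{lemma}

\begin{proof}
Drop the index $j$, let $z>0$, and put $\beta^0=\lambda\mu W$. Since $\partial_z\xi=1/(\mu y)$, Lemma \ref{profile}(i) gives the formulas in (i) for $\beta^0$ on all of $(0,\bar A]$. At $z=A$ we have $\beta^0=O(J)$. Its slope is $O(r)$ to the left of $A$, and $O(1)$ on the interval of length $O(nJ)$ to the right. So $|\beta^0|\le Crv$.

For $z\le A/2$ we have $\mu y\ge c\mu|Y|/r\ge c/r$. Thus $(\beta^0)''=O(r)$ and $(\beta^0)'''=O(r^2n^{3/5})$, which gives (ii).

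By Lemma \ref{profile} and \eqref{v},
\[
cJ\le\mu y\le Cn^{3/5}v,\qquad|z-A|\le Cn\mu y,
\]
and $\mu y\le CnJ$ for $z\ge A$. Since $\varpi_j$ is comparable to $\min\{1,\mu y\}$, we get (iii).

Finally, $\cT$ annihilates $z/A$, and \eqref{beta} gives
\[
y\,\cT\xi=(\dot A/A-\dot\mu/\mu)Y-\dot aY_a .
\]
By Lemma \ref{profile}, $|Y|+|Y_a|\le Cn^2y$ and $|W|+|W_\xi|+|W_a|\le Cy$. Higher derivatives of $Y$ and $W$ are at most $\Pi y$. Hence $|\cT\xi|\le Cn^2$ and $|\cT^2\xi|\le\Pi$. The chain rule and the bound $\mu y\le Cn^{3/5}v$ give the rest of (iv).
\end{proof}

The Hessian in $z$ of $L-\sum\sigma_j\beta_j$ is $-H$, where
\[
H(z,t,\theta)=-L_{zz}+\sigma\diag(\beta_j'').
\]
Let $\mathbf e_j$ be the coordinate vectors of $\R^m$, and let $\partial_e$ denote differentiation along a unit vector $e$ in the variable $\theta$.

\begin{lemma}\label{matrix}
{\rm(i)} $H^\sigma\ge c_0\kappa e^{2S}I+D$, where $D=\diag(\max\{\beta_j'',0\})$.

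\noindent{\rm(ii)} $|H^{-1}\mathbf e_j|\le C\varpi_j$, $\ c\varpi\le\|H^{-1}\|\le C\varpi$ and $\|H\|\le C/J$. Moreover,
\begin{equation}\label{column}
\sigma_j\beta_j''H^{-1}\mathbf e_j=\mathbf e_j+O(\varpi).
\end{equation}
{\rm(iii)} $\|\partial_eH^{-1}\|_1\le\min\{C_0\kappa\|H^{-1}\|_1,\ C\varpi^2\}$.
\end{lemma}

\begin{proof}
From \eqref{label} we get $p_z=e^S(I+p\mathbf k^\top)$, where $\mathbf k=b\nabla f/(1-b\,p\cdot\nabla f)$ and $|\mathbf k|\le C_0\kappa^2$. Let $\theta^1$ consist of the first $m$ components of $\theta$, and let $q=(I+\mathbf kp^\top)(\theta^1-\nabla f)$. Differentiating again,
\[
-D_z^2\big(\theta^1\cdot p-f(p)\big)=p_z^\top\Big[(1-b\,q\cdot p)D^2f+b^2(q\cdot p)\nabla f\nabla f^\top-b(q\nabla f^\top+\nabla fq^\top)\Big]p_z .
\]
The bound on $D^2f\,p$ in \eqref{fb} gives $\|e^{-2S}p_z^\top D^2f\,p_z-D^2f\|\le C_0\kappa^3$. The other components of $P$ contribute $O(\nu)$ to $L_{zz}$, and $\beta_j''\ge-Cr$. So, with $\alpha=1-b\,q\cdot p$ and $n$ large,
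\[
H=e^{2S}\alpha D^2f+\sigma D+R,\qquad|\alpha-1|+|\partial_e\alpha|\le C_0\kappa,\qquad\|R\|+\|\partial_eR\|\le C_0\kappa^2e^{2S}.
\]
With \eqref{fb}, this proves (i).

In particular $\|H^{-1}\|\le C$. Part (ii) now follows from $\sigma_j\beta_j''H^{-1}\mathbf e_j=\mathbf e_j+H^{-1}L_{zz}\mathbf e_j$ and $|H\mathbf e_j|\le C/\varpi_j$.

The second bound in (iii) holds because $\|\partial_eH\|\le C$. For the first, write $\partial_eH=(\partial_e\alpha/\alpha)H+X$. Then $X=\partial_eR-(\partial_e\alpha/\alpha)(\sigma D+R)$, so $\pm X\le C_0\kappa H^\sigma$ by (i). Therefore
\[
\|H^{-1}XH^{-1}\|_1\le C_0\kappa\tr(H^{-1}H^\sigma H^{-1})=C_0\kappa\tr(\sigma H^{-1})\le C_0\kappa\|H^{-1}\|_1 .\qedhere
\]
\end{proof}

We can now define our function. Write $z=(z^+,z^-)\in\cK_t$ with $z^\pm\in\R^M$. Let $n$ be a large multiple of $2^\ell$, and put
\begin{equation}\label{h}
h(t,\theta)=\max_{z^+}\min_{z^-}\Big[L(z,t,\theta)-\sum_j\sigma_j\beta_j(z_j,t)\Big],\qquad w(x)=\rho\,h(t,\theta),\quad w(0)=0 .
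\end{equation}
By Lemma \ref{matrix}(i), the bracket is strictly concave in $z^+$ and strictly convex in $z^-$. So it has a unique saddle point $z(t,\theta)$. This point is interior, because on $|z_j|=\bar A_j$ we have $|\beta_j'|\ge1.9\lambda_j$ and $|L_{z_j}|\le(1+C_0\kappa)\lambda_j$. By the implicit function theorem $h$ is smooth, and
\begin{equation}\label{env}
h_\theta=P,\qquad h_{\theta\theta}=P_zH^{-1}P_z^\top,\qquad h(t+T_0,\theta)=h(t,\theta)+\iota\nu T_0\theta_\ell .
\end{equation}

\begin{lemma}\label{rough}
The derivatives of $h$ up to order three are at most $\Pi$. If $\varpi$ is evaluated at the saddle point and $\nabla=\nabla_{t,\theta}$, then
\[
|\nabla\varpi|+|h_{\theta\theta}|+|\nabla h_{\theta\theta}|\le\Pi\varpi .
\]
\end{lemma}

\begin{proof}
We use Minty's variables $\zeta_j=z_j+\beta_j'$, for which $\partial z_j/\partial\zeta_j=\varpi_j$. For $z_j\ge A_j/2$,
\[
\zeta_j=A_j+\mu_jY+\lambda_j(\xi_j-a_j),\qquad\frac{\partial\zeta_j}{\partial\xi_j}\ge\lambda_j,\qquad\varpi_j=\frac{\mu_jy}{\lambda_j+\mu_jy}.
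\]
For $|z_j|\le A_j/2$ we have $\mu_jy\ge c$ and $\frac12\le\varpi_j\le2$. In both cases $\mu_jy\le\Pi$. So Lemma \ref{profile} shows that $z_j$ and $\beta_j$, as functions of $(\zeta_j,t)$, have derivatives up to order three bounded by $\Pi$. It also shows that the first derivatives of $\varpi_j$ are at most $\Pi\varpi_j$.

The saddle point solves $\zeta-z-\sigma L_z=0$. The Jacobian of this equation in $\zeta$ is $\sigma H\diag(\varpi_j)$, whose inverse is $O(1)$ by Lemma \ref{matrix}(ii). Thus $\zeta(t,\theta)$ has derivatives up to order three bounded by $\Pi$. The claims follow from \eqref{h} and $h_{\theta\theta}=P_z\diag(\varpi_j)\zeta_\theta$.
\end{proof}

\section{Nonclassical solutions with ellipticity ratio near one}

Our aim is to show that $\Delta w$ is a function of $D^2w$ with a small Lipschitz constant in the trace norm. Define $\tau\in\R^m$, $\Gamma\in\mathbb S(m)$ and $\cE$ by
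\begin{gather*}
\tau_j=\partial_{z_j}[f(p)]+\sigma_j\beta_j',\qquad\Gamma=P_z^\top P_z-\tau\tau^\top,\\
\cE(z,t,\theta)=\sum_j\sigma_j(J_1\partial_t\beta_j-\beta_j)+\frac1N\tr(\Gamma H^{-1})-J_1L_t .
\end{gather*}
At the saddle point $\tau=P_z^\top\theta$. So \eqref{lap} and \eqref{env} give
\begin{equation}\label{lap2}
\frac{\Delta w}n=-f(p)+\cE+\frac{J^2}Nh_{tt}.
\end{equation}
In the next lemma $z,t,\theta$ are independent variables.

\begin{lemma}\label{error}
We have $|\cE|\le Cn^{-2/5}v$, $\ |\cE_z|\le Cn^{-2/5}$ and $|\cE_t|\le Cn^{7/2}v$.
\end{lemma}

\begin{proof}
The matrix $\Gamma$ and the $z$-derivatives of $L$ up to order three are $O(1)$. By \eqref{rest}, \eqref{clock} and \eqref{v},
\begin{equation}\label{Lt}
|P_t|+|L_t|\le Cn^{3.9}v,\qquad|L_{tz}|+|L_{tzz}|\le Cn^{3.9},\qquad|L_{tt}|\le Cn^{3.9}+\Pi v .
\end{equation}
Also $|\partial_t\beta_j|\le C(1+n^3v)$ and $n^2J\le Cv$. The first bound now follows from $|\beta_j|\le Crv$ and $\|H^{-1}\|\le Cn^{3/5}v$.

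Next we claim that
\begin{equation}\label{Ez}
|\cE_{z_j}|\le Cn^{-2/5}(\varpi+v)+Cn^4J .
\end{equation}
If $|z_j|\le A_j/2$, then $v\ge c$, and \eqref{Ez} follows from Lemma \ref{layer}(ii),(iv) and \eqref{Lt}. By symmetry it remains to treat $z_j\ge A_j/2$. Up to terms $O(1)$, we have $\partial_{z_j}\tau=\sigma_j\beta_j''\mathbf e_j$ and $\partial_{z_j}H=\sigma_j\beta_j'''\mathbf e_j\mathbf e_j^\top$. So \eqref{column}, Lemma \ref{layer}(i) and $|y_\xi|\le Cn^{3/5}y$ give
\[
\partial_{z_j}\tr(\Gamma H^{-1})=-2\tau_j+\sigma_j\frac{y_\xi}{\lambda_jy}\Gamma_{jj}+O(n^{3/5}\varpi).
\]
Comparison with the nearest corner gives $\tau_j=\sigma_j\lambda_j\xi_j+O(v)$ and $\Gamma_{jj}=\lambda_j^2(1-\xi_j^2)+O(v)$. By Lemma \ref{profile}(i), it follows that
\[
\frac1N\partial_{z_j}\tr(\Gamma H^{-1})=\sigma_j\lambda_j\Big(\xi_j-a_j-\frac1y\Big)+O\big(n^{-2/5}(\varpi+v)\big).
\]
On the other hand, the definition of $\mu_j$ and the bound $|z_j-A_j|\le CnJy$ give
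\[
J_1\partial_t\beta_j'-\beta_j'=J_1\cT\beta_j'+\frac{z_j}{A_j}\mu_j\beta_j''-\beta_j'=-\lambda_j\Big(\xi_j-a_j-\frac1y\Big)+O(n^3J).
\]
The main terms cancel in $\cE_{z_j}$, and \eqref{Ez} follows. It implies both $|\cE_z|\le Cn^{-2/5}$ and $|\cE_z|\le Cn^2v$.

For the last bound it is now enough to estimate $\cT\cE$. By Lemma \ref{layer}(iv) and \eqref{Lt}, the first and third terms of $\cE$ contribute $O(n^3v)$. For the second term, use $\cT\Gamma=O(n^3)$, $\cT L_{zz}=O(n^{3.9})$ and $|\cT\beta_j''|\,|H^{-1}\mathbf e_j|^2\le Cn^3\varpi_j$. Its contribution is $O(n^{2.9}\varpi)=O(n^{7/2}v)$.
\end{proof}

Now take two points $x,\tilde x\ne0$, with saddle points $z,\tilde z$, and suppose that $\delta\le n^{-1/5}$. Lemma \ref{read} gives $|P-\tilde P|\le4\delta$. So $S-\tilde S$ is within $Cn^{1/10}\delta\le1$ of $T_0\mathbb Z$. By \eqref{env}, a dilation that changes $t$ by a multiple of $T_0$ preserves $\Delta w$, $\theta$, $Z^0$, $Z$ and the first $\ell-1$ components of $P$. We keep the original value of $\delta$ and use Lemma \ref{read} only for these quantities. After such dilations, and an interchange of the points if needed, we may assume that
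\begin{equation}\label{normal}
|S-\tilde S|\le Cn^{1/10}\delta,\qquad0\le\tilde t\le T_0,\qquad0\le\tilde t-t\le4 .
\end{equation}
Then $\tilde z\in\cK_{\tilde t}\subset\cK_t$. Put $\bar v=v(\tilde z,t)$, so that $\bar v\ge\tilde v=v(\tilde z,\tilde t)$.

\begin{lemma}\label{recover}
In this situation the following hold.

\noindent{\rm(i)} $|z-\tilde z|\le Cn^{1/10}\delta$.

\noindent{\rm(ii)} $\bar v\min\{n^{-1/10},n^4(\tilde t-t)\}\le Cn^{1/10}\delta$. In particular, $\tilde t-t\le\Pi\delta/\tilde v$.

\noindent{\rm(iii)} $|\theta-\tilde\theta|\le Cn\delta/J$.

\noindent{\rm(iv)} If $\tilde v\ge J^{2/3}$, then $e^{2\tilde S}\|\tilde H^{-1}\|_1|\theta-\tilde\theta|\le C_0n\delta$.
\end{lemma}

\begin{proof}
Part (i) follows from $z=e^{-S}p$ and \eqref{normal}.

By (i) and Lemma \ref{read}, $|\gamma_k(\tilde z,\tilde t)-\gamma_k(\tilde z,t)|\le Cn^{1/10}\delta$. Let $k$ be the largest index with $\omega_k(\tilde t-t)\le1$, which exists since $T_0\ge8\pi$. The function $v(\tilde z,\cdot)$ is positive and concave on $[t,\tilde t]$. So \eqref{clock} gives
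\[
|\gamma_k(\tilde z,\tilde t)-\gamma_k(\tilde z,t)|\ge\omega_k\cos1\int_t^{\tilde t}v(\tilde z,s)\,ds\ge\tfrac14\omega_k(\tilde t-t)\bar v .
\]
If $k<40$, then $\omega_k(\tilde t-t)\ge cn^{-1/10}$. If $k=40$, then $\omega_k\ge cn^4$. This proves (ii).

By \eqref{cliff} and \eqref{env}, $Z^0=2\mathcal VH^{-1}\mathcal V^\top$, where $\mathcal V=(\eta_1,\dots,\eta_\ell)P_z$ and $\mathcal V^\top\mathcal V=\Gamma$. At least $m-1$ eigenvalues of $\Gamma$ exceed $c$. Hence $s_5(Z^0)\ge c\,s_7(H^{-1})\ge cJ$ at every point, and Lemma \ref{read} gives (iii).

For (iv), we work first at $\tilde x$ and omit tildes. Let $\mathcal I=\{j:|z_j|\le A_j\}$. By Lemmas \ref{layer}(iii) and \ref{matrix}(ii), the entries of $H^{-1}$ outside its $\mathcal I\times\mathcal I$ block are $O(nJ)$. The part of $\tau$ indexed by $\mathcal I$ has norm at most $C_0\kappa e^S+Cr$. So the corresponding block of $\Gamma$ is at least $\frac12e^{2S}I$. Since $\|H^{-1}\|\ge c\varpi\ge cn^{-2}J^{2/3}$, we obtain
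\[
\|Z^0\|_1\ge e^{2S}\|H^{-1}\|_1-CnJ\ge\tfrac12e^{2S}\|H^{-1}\|_1 .
\]
As $\|Z^1\|_2\le J\Pi$, this also gives $\|Z\|_2\ge\frac12\|Z^0\|_2\ge c\varpi$. Furthermore $\|Z^0\|_1\le2\|Z^0\|_2+\sum_{i\ge5}s_i(Z^0)$. By Lemma \ref{read}, and with tildes restored, it remains to prove
\begin{equation}\label{goal}
\|\tilde Z\|_2|\theta-\tilde\theta|\le C_0n\delta .
\end{equation}
We may assume that $\|Z-\tilde Z\|_2\le\frac12\|\tilde Z\|_2$, since otherwise $\|\tilde Z\|_2\le10n\delta$.

Fix a unit vector $e$ parallel to $\theta-\tilde\theta$, and consider
\[
\chi=\tr\big(Z^2(Q_e+(e\cdot\theta)I)\big).
\]
By \eqref{cliff}, $\chi$ is a quadratic form in $h_{\theta\theta}$, $Jh_{t\theta}$ and $J^2h_{tt}-Jh_t$. Its coefficients are polynomials in $\theta$, and it has no term quadratic in $h_{\theta\theta}$. So $\chi$ is a function of $(t,\theta)$, and Lemma \ref{rough} gives
\[
|\chi|\le J\Pi(\|Z\|_2+J),\qquad|\nabla\chi|\le J\Pi\varpi,\qquad|\nabla\log\varpi|\le\Pi_1,
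\]
for a fixed $\Pi_1=Cn^C$. Let $\varrho=\tilde t-t+|\theta-\tilde\theta|$. If $\varrho\le1/\Pi_1$, then $\varpi\le3\tilde\varpi$ on the segment between $(t,\theta)$ and $(\tilde t,\tilde\theta)$, and we use the bound on $\nabla\chi$. Otherwise we use the bound on $\chi$. In both cases $|\chi-\tilde\chi|\le J\Pi\|\tilde Z\|_2\varrho$.

The definition of $\chi$ gives
\[
\|\tilde Z\|_2^2|\theta-\tilde\theta|\le2\|Z^2-\tilde Z^2\|_1+|\chi-\tilde\chi|\le\|\tilde Z\|_2(25n\delta+J\Pi\varrho).
\]
The term $J\Pi|\theta-\tilde\theta|$ is absorbed on the left, because $\|\tilde Z\|_2\ge cn^{-2}J^{2/3}$. By (ii), $J\Pi(\tilde t-t)\le J^{1/3}\Pi\delta\le\delta$. This proves \eqref{goal}.
\end{proof}

\begin{theorem}[Hessian inequality]\label{main}
For every $\varepsilon>0$ there are $n$ and functions $w_0,w_1\in C^1(\R^n)$, smooth away from the origin, each of which satisfies
\begin{equation}\label{key}
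|\Delta w(x)-\Delta w(\tilde x)|\le\varepsilon\|D^2w(x)-D^2w(\tilde x)\|_1\qquad\text{for all }x,\tilde x\ne0 .
\end{equation}
The function $w_0$ has a Lipschitz gradient but is not twice differentiable at $0$. The function $w_1$ is not $C^{1,1}$ in any neighborhood of $0$ and is not twice differentiable there.
\end{theorem}

\begin{proof}
Let $w_\iota$ be given by \eqref{h}. We show that, for large $n$, the right side of \eqref{lap2} changes by at most $C_0\kappa\delta$ between $x$ and $\tilde x$. Since $C_0$ is absolute, \eqref{key} then follows by choosing $\kappa$ small.

Lemma \ref{read} and \eqref{fb} give $|f(p)-f(\tilde p)|\le C_0\kappa\delta$. The other two terms of \eqref{lap2} are $O(n^{-2/5})$, which settles the case $\delta\ge n^{-1/5}$. So assume that $\delta\le n^{-1/5}$ and that \eqref{normal} holds. By Lemmas \ref{rough} and \ref{recover}(ii),(iii), the term $J^2h_{tt}/N$ changes by at most $J\Pi\delta$. In $\cE$ we change one variable at a time:
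\[
(\tilde z,\tilde t,\tilde\theta)\to(\tilde z,\tilde t,\theta)\to(\tilde z,t,\theta)\to(z,t,\theta).
\]
This path stays in the domain, because the boxes are convex and nested.

In the first step $\Gamma$ is fixed. It satisfies $0\le\Gamma\le P_z^\top P_z\le2e^{2\tilde S}I$, since $\tilde z$ is a saddle point. By \eqref{Lt},
\[
|\partial_e\cE|\le\frac4ne^{2\tilde S}\|\partial_eH^{-1}\|_1+J\Pi\tilde v .
\]
If $\tilde v\le J^{2/3}$, this is at most $\Pi J^{4/3}$ by Lemma \ref{matrix}(iii). By Lemma \ref{recover}(iii), the change in $\cE$ is then at most $\Pi J^{1/3}\delta$. Suppose instead that $\tilde v\ge J^{2/3}$. Lemma \ref{matrix}(iii) and Gronwall's inequality give $\|H^{-1}\|_1\le2\|\tilde H^{-1}\|_1$ along the step. Also $J\Pi\tilde v\le J\Pi\|\tilde H^{-1}\|_1$. Hence
\[
|\partial_e\cE|\le C_0\kappa n^{-1}e^{2\tilde S}\|\tilde H^{-1}\|_1,
\]
and the change is at most $C_0\kappa\delta$ by Lemma \ref{recover}(iv).

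In the second step $v\le\bar v$. By Lemmas \ref{error} and \ref{recover}(ii), the change is at most
\[
C\bar v\min\{n^{-2/5},n^{7/2}(\tilde t-t)\}\le Cn^{-3/10}\bar v\min\{n^{-1/10},n^4(\tilde t-t)\}\le Cn^{-1/5}\delta .
\]
In the third step it is at most $Cn^{-2/5}|z-\tilde z|\le Cn^{-3/10}\delta$. This proves \eqref{key}.

Finally, let $\lambda=e^{-T_0/(2J)}$. By \eqref{env},
\[
w_\iota(\lambda x)=\lambda^2\big(w_\iota(x)+\tfrac12\iota\nu T_0\,x^\top Q_\ell x\big).
\]
So both functions are $C^1$, with zero value and gradient at the origin. The quotient $w_1(x)/|x|^2$ is unbounded near $0$, while $D^2w_0$ is bounded. If $w_0$ were twice differentiable at $0$, the scaling would make it a quadratic form. Then $h_\theta$ would be constant by Lemma \ref{read}. This is impossible, since $h_{\theta\theta}=P_zH^{-1}P_z^\top\ne0$.
\end{proof}

We pass from \eqref{key} to an equation by the extension method of \cite{NV}, in a form like that of \cite[Lemma 5.1]{C2}.

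\begin{corollary}\label{pde}
For every $\varepsilon>0$ there is $n(\varepsilon)$ such that, in each dimension $n\ge n(\varepsilon)$, there are Lipschitz operators $F_0,F_1$ of ellipticity ratio at most $1+\varepsilon$ with the following properties.

\noindent{\rm(i)} $F_0(D^2w)=0$ has a $C^{1,1}$ viscosity solution in $\R^n$ that is not twice differentiable at $0$.

\noindent{\rm(ii)} $F_1(D^2w)=0$ has a viscosity solution in $\R^n$ that is neither twice differentiable at $0$ nor $C^{1,1}$ near $0$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\varepsilon'=\varepsilon/(2+\varepsilon)$. In higher dimensions let $w_\iota$ be independent of the extra variables, which preserves \eqref{key}. Let $\mathcal H$ be the set of Hessians of $w_\iota$ at points with $x_1\ne0$, and put
\[
F_\iota(A)=\inf_{R\in\mathcal H}\big\{\tr(A-R)+\varepsilon'\|A-R\|_1\big\}.
\]
By \eqref{key}, $F_\iota=0$ on $\mathcal H$. The functions in braces are uniformly Lipschitz and have ellipticity constants $1-\varepsilon'$ and $1+\varepsilon'$. So $F_\iota$ is finite and has the same properties. Since $(1+\varepsilon')/(1-\varepsilon')=1+\varepsilon$, Lemma \ref{remove} finishes the proof.
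\end{proof}

\section{Optimal control with small volatility ambiguity}

We return to Problem \ref{prob}, and $t$ is time again. Given $0<\underline\sigma<\bar\sigma$, let
\[
\Sigma_n=\{\Lambda\in\mathbb S(n):\underline\sigma^2I\le\Lambda\le\bar\sigma^2I\}.
\]
The generator of this interval is
\begin{equation}\label{Gn}
G_n(A)=\frac{\bar\sigma^2+\underline\sigma^2}4\tr A+\frac{\bar\sigma^2-\underline\sigma^2}4\|A\|_1 .
\end{equation}

\begin{theorem}[Nonsmooth value function]\label{control}
Let $0<\underline\sigma<\bar\sigma$, $T>0$ and $\varepsilon>0$. For some $n$ there is an instance of Problem \ref{prob}, with state and noise of dimension $3n$, such that:

\noindent{\rm(i)} $\Sigma=\{\diag(\Lambda,\bar\sigma^2I_{2n}):\Lambda\in\Sigma_n\}\subset\Sigma_{3n}$;

\noindent{\rm(ii)} $g$ is Lipschitz and $\|g-I\|\le\varepsilon$;

\noindent{\rm(iii)} $\Phi_1$ is bounded and Lipschitz, and $\Phi_2$ is smooth with compact support;

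\noindent{\rm(iv)} for every $t<T$, the value function $V(t,\cdot)$ is not twice differentiable at $0$.
\end{theorem}

\begin{proof}
Take $w=w_0$ from Theorem \ref{main}, with the constant $(\bar\sigma^2-\underline\sigma^2)/(\bar\sigma^2+\underline\sigma^2)$ in \eqref{key}. Let $\mathbf U\subset\mathbb S(n)$ be the closure of $\{D^2w(x):x\ne0\}$, which is compact. By \eqref{key} and \eqref{Gn},
\begin{equation}\label{zero}
\min_{u\in\mathbf U}G_n(D^2w(x)-u)=0\qquad(x\ne0).
\end{equation}

Write $X=(x,y)$ with $y=(y^1,y^2)\in\R^n\times\R^n$. Choose a smooth $\varphi_0(X)\ge0$, equal to $1$ near $0$ and supported in $\{|X|<1\}$, and put $\varphi=(T-t)\varphi_0$. Choose a smooth compactly supported $\psi(y)$ equal to $y^1\cdot y^2$ for $|y|\le3$. Choose a smooth $\chi(y)\in[0,1]$ equal to $1$ for $|y|\le2$ and to $0$ for $|y|\ge3$. For a large constant $K$ and a matrix $\Xi\in\mathbb S(n)$, put
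\[
V=\varphi\,w(x)+K\psi(y),\qquad
g=\begin{pmatrix}I&0&0\\ \frac\varepsilon2\chi I&I&0\\ \Xi&0&I\end{pmatrix}.
\]
Let $g_1$ be the first block column of $g$, and let
\[
R(t,X,\Xi)=g_1^\top\big(wD^2\varphi+\nabla w\nabla\varphi^\top+\nabla\varphi\nabla w^\top\big)g_1,
\]
with derivatives taken in $X$. Since $w\in C^{1,1}$, this function is bounded and Lipschitz for $\|\Xi\|\le\varepsilon/2$. It vanishes for $|X|\ge1$. For large $K$, the contraction principle gives a solution of
\[
\Xi=-\frac{R(t,X,\Xi)+\varphi u}{K\varepsilon},\qquad\|\Xi\|\le\frac\varepsilon2,
\]
which is Lipschitz in $(t,X,u)$ and vanishes for $|X|\ge1$. With this choice, (ii) holds and $g_1^\top D^2\psi\,g_1=\varepsilon\Xi$ everywhere. Hence, for $x\ne0$,
\[
g_1^\top D^2V\,g_1=\varphi\,(D^2w-u),\qquad G(g^\top D^2V\,g)=\varphi\,G_n(D^2w-u)+\frac{\bar\sigma^2}2\Delta_yV .
\]

Define $\Phi_1=-V_t-\frac12\bar\sigma^2\Delta_yV$ and $\Phi_2=K\psi$. No derivative of $w$ occurs in these functions, so (iii) holds. By \eqref{zero}, $V$ solves \eqref{hjb} classically where $x\ne0$. It is bounded and $C^1$, so Lemmas \ref{remove} and \ref{hj} show that it is the value function. Near the origin $V(t,x,0)=(T-t)w(x)$, which proves (iv).
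\end{proof}

\begin{remark}
The data above satisfy Assumption 3.1 of \cite{FF}. The singularity is caused by the ambiguity. Indeed, let $\varepsilon<1$, keep $g,\Phi_1,\Phi_2$, and replace $\Sigma$ by any one of its elements. Then \eqref{hjb} is a uniformly parabolic Bellman equation with Lipschitz coefficients, and its solution is $C^{1,2}$ for $t<T$ by \cite{W}.
\end{remark}

\begin{remark}
To use the whole interval, as in \cite{FF}, take $d=n$ and $\Sigma=\Sigma_n$. Replace $g$ by $g_1$ and $\Phi_1$ by $-V_t$. The same proof shows that the same $V$ is the value function. In this variant $dx=dB$, so the noise is nondegenerate in the variables in which $V$ is singular. It is degenerate for the full state $(x,y)$.
\end{remark}

\section{Conclusion}

Firstly, we have shown that $F(D^2w)=0$ can have nonclassical solutions, even with unbounded Hessian, for ellipticity ratios arbitrarily close to one. So the dependence on the dimension in the Cordes--Nirenberg theorem cannot be removed.

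Secondly, an arbitrarily small volatility ambiguity can destroy the smoothness of the value function of a nondegenerate control problem in high dimension. Viscosity solutions are therefore needed even for models that are very close to a classical one.

Finally, some questions remain open. We have not determined the rate at which the threshold $\varepsilon_n$ tends to zero. Our operators are only shown to be Lipschitz. We also do not know whether Theorem \ref{control} holds with the whole interval $\Sigma_{3n}$ and $g$ close to the identity.

\begin{thebibliography}{99}\small
\bibitem{BW} A. Bhattacharya, M. Warren, $C^{2,\alpha}$ estimates for solutions to almost linear elliptic equations, Commun. Pure Appl. Anal. 20 (2021).
\bibitem{C1} B.Z. Chu, Nirenberg's theorem and singular solutions from traceless symmetric matrices, arXiv:2609.25416.
\bibitem{C2} B.Z. Chu, Singular solutions from simple Euclidean Jordan algebras, arXiv:2611.04378.
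\bibitem{Co} H.O. Cordes, \"Uber die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen, Math. Ann. 131 (1956), 278--312.
\bibitem{CIL} M.G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, Bull. Amer. Math. Soc. 27 (1992), 1--67.
\bibitem{E} L.C. Evans, Classical solutions of fully nonlinear, convex, second-order elliptic equations, Comm. Pure Appl. Math. 35 (1982), 333--363.
\bibitem{FF} W. Fei, C. Fei, Optimal stochastic control and optimal consumption and portfolio with G-Brownian motion, arXiv:1309.0209.
\bibitem{FKM} D. Ferus, H. Karcher, H.F. M\"unzner, Cliffordalgebren und neue isoparametrische Hyperfl\"achen, Math. Z. 177 (1981), 479--502.
\bibitem{HJ} M. Hu, S. Ji, Dynamic programming principle for stochastic recursive optimal control problem driven by a G-Brownian motion, Stochastic Process. Appl. 127 (2017), 107--134.
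\bibitem{HJY} M. Hu, S. Ji, S. Yang, A stochastic recursive optimal control problem under the G-expectation framework, arXiv:1306.1312.
\bibitem{KKV} N. Kalton, S.V. Konyagin, L. Vesel\'y, Delta-semidefinite and delta-convex quadratic forms in Banach spaces, Positivity 12 (2008), 221--240.
\bibitem{KL} J. Kim, S.-C. Lee, Quantitative bounds for H\"older exponents in the Krylov--Safonov and Evans--Krylov theories, arXiv:2512.21025.
\bibitem{Ki} S. Kim, Singular solutions for fully nonlinear elliptic PDE: four dimensions suffice, arXiv:2612.22467.
\bibitem{K} N.V. Krylov, Boundedly nonhomogeneous elliptic and parabolic equations, Izv. Akad. Nauk SSSR Ser. Mat. 46 (1982), 487--523.
\bibitem{NTV} N. Nadirashvili, V. Tkachev, S. Vl\u adu\c t, A non-classical solution to a Hessian equation from Cartan isoparametric cubic, Adv. Math. 231 (2012), 1589--1597.
\bibitem{NV} N. Nadirashvili, S. Vl\u adu\c t, Nonclassical solutions of fully nonlinear elliptic equations, Geom. Funct. Anal. 17 (2007), 1283--1296.
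\bibitem{N} L. Nirenberg, On a generalization of quasi-conformal mappings and its application to elliptic partial differential equations, Ann. of Math. Studies 33 (1954), 95--100.
\bibitem{P} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.
\bibitem{W} L. Wang, On the regularity theory of fully nonlinear parabolic equations: II, Comm. Pure Appl. Math. 45 (1992), 141--178.
\bibitem{WN} D. Wu, P. Niu, Interior pointwise $C^{2,\alpha}$ regularity for fully nonlinear elliptic equations, Nonlinear Anal. 227 (2023).
\end{thebibliography}

\end{document}
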